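# The Resolution Limit of Geodesic Distance Estimation with Measurement Errors

Claude

*Autonomous unpublished manuscript*

Geodesic distance differs most from Euclidean distance where a manifold folds back close to itself, which is also where measurement errors do most harm. This article determines how large Gaussian errors can be, relative to the gap between folds, before geodesic distance ceases to be estimable. Let $\sigma$ be the noise level, $\tau$ the gap, and $\lambda$ the number of observations in a patch over which the manifold bends by less than $\tau$. For hypersurfaces of any dimension whose curvature radius is much larger than the gap, we prove a sharp transition at $\tau=2\pi\sigma/\sqrt{\log\lambda}$. For wider gaps, a shortest path estimator that does not know $\sigma$ recovers all geodesic distances with vanishing relative error, even though the errors carry observations across many folds. For narrower gaps, no estimator is accurate within any constant factor. The same constant governs the recovery of clusters and homology. In higher codimension, $2\pi$ is replaced by a factor of the order of the codimension.

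## 1 Introduction

Li and Dunson (2019) motivate geodesic distance estimation with noisy observations of an Euler spiral. At arc length $s$, this curve has curvature radius of order $1/s$, while successive turns are only of order $1/s^3$ apart. Noise therefore merges neighboring turns well before it hides their curvature. Li and Dunson improve the local step of Isomap (Tenenbaum et al., 2000) by fitting spheres, and they leave a careful treatment of measurement errors as an open problem. We ask how much error any estimator can tolerate.

The obstacle is a *short circuit*, a path that jumps between folds. The guarantees of Bernstein et al. (2000) require neighborhoods smaller than the gap $\tau$, and Balasubramanian and Schwartz (2002) showed that modest noise makes Isomap short circuit on a Swiss roll. With Gaussian errors, some of the $n$ observations reach the middle of the gap once $\tau$ falls below about $\sigma\sqrt{8\log n}$.

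Later theory mostly keeps the folds well apart. Arias-Castro and Chau (2020) and Aamari et al. (2023) obtain optimal rates for distances without noise. The homology estimator of Niyogi et al. (2011) and the recent analyses of Li and Yao (2026) and Chen et al. (2026) require noise that is small relative to the reach. Genovese et al. (2012) and Fefferman et al. (2023) allow large noise, but do not determine how the necessary sample size depends on its ratio to the gap. Arias-Castro et al. (2011) showed that bounded curvature lets one cluster surfaces whose separation is of the order of the squared sampling distance, provided that it exceeds the noise.

We show that the noise can be much larger than the gap, and we find the cost. For hypersurfaces with a large curvature radius $R$, the number of observations needed in a patch of radius $\sqrt{R\tau}$ is

$$\exp\left(4\pi^2\sigma^2/\tau^2\right),$$

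up to a power of $\sigma/\tau$ and a factor $\log n$. No smoothness is assumed for the sampling density. The estimator neither denoises individual observations nor assigns them to folds.

The closest precedents concern point sources. Fourier thresholds for separated points were found by Donoho (1992) and Moitra (2015), with lattice obstructions in the plane given by Chen and Moitra (2021). Regev and Vijayaraghavan (2017) and Qiao et al. (2022) found the order of separation needed to learn Gaussian mixtures. We use squares of interpolating functions to exploit positivity, in the manner of de Castro and Gamboa (2012). We also use one-sided confidence bounds as in Donoho (1988), and Gaussian smoothing of lattices as in Micciancio and Regev (2007). Our contribution is the threshold for curved sheets with unknown orientation, density and noise level, together with a proof that the intrinsic metric and the topology are both lost below it.

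## 2 Methodology

Let $1\le d<D$ and $q=D-d$. For $0<\tau\le R$ and $0<a\le b$, let $\mathcal P$ be the class of probability measures $\mu$ on $\mathbb R^D$ with the following properties.

1. The support $M$ is a smooth compact $d$-dimensional submanifold without boundary, possibly disconnected.
2. Every unit speed geodesic of $M$ has $|\gamma''|\le1/R$.
3. The reach of $M$ is at least $\tau/2$. That is, each point at distance less than $\tau/2$ from $M$ has a unique nearest point in $M$.
4. The density of $\mu$ with respect to volume on $M$ lies in $[a,b]$.

Given condition 2, condition 3 says that every chord normal to $M$ at both ends has length at least $\tau$ (Aamari et al., 2019, Theorem 3.4). We call $\tau$ the gap.

We observe $y_i=x_i+\sigma\xi_i$ for $i=1,\dots,n$, where $n\ge2$ and all $x_i\sim\mu$ and $\xi_i\sim N(0,I_D)$ are independent. The target is the geodesic distance $d_M(x,y)$ for all $x,y\in M$. Put

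$$\rho=\sigma/\tau,\qquad \lambda=na(R\tau)^{d/2}.$$

Constants $C_0$ depend only on $d$ and $b/a$, while constants $C$ may also depend on $D$. Both can change from line to line.

### 2.1 Local Estimation

For $x\in\mathbb R^D$, a $d$-dimensional subspace $V$ and a radius $\ell$, define the slab of relative thickness $\theta$ by

$$E(x,V,\theta)=\{x+u+z:\ u\in V,\ z\perp V,\ |u|\le\ell,\ |z|\le\theta\tau\}.$$

Let $P_n$ be the empirical distribution and write $N_s=N(0,s^2I_D)$. Let $\mathcal C_s$ be the set of all probability measures $\nu$ such that

$$\left|\sqrt{(\nu*N_s)(A)}-\sqrt{P_n(A)}\right|\le\epsilon_n$$

for every rectangular box $A$, in every orientation.

**Definition 1.** A slab $E$ is *certified at noise level $s$* if $\nu(E)\ge c_1b\ell^d$ for every $\nu\in\mathcal C_s$.

Each constraint confines a linear functional of $\nu$ to an interval, so certification is a linear program over measures. No manifold structure is imposed on $\nu$.

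### 2.2 Global Estimation

When $s$ is noticeably smaller than $\sigma$, a blurred copy of $\mu$ belongs to $\mathcal C_s$, and no very thin slab can be certified. We therefore raise $s$ until such a slab appears, and then take shortest paths through the centers of certified slabs.

**Algorithm 1: Certified geodesic distance.**

1. Let $\hat\sigma$ be the infimum of the $s\ge0$ at which some slab of relative thickness $\theta_1$ is certified.
2. Let $\hat S$ be the set of centers of slabs of relative thickness $\theta_0$ that are certified at level $\hat\sigma$.
3. Return $\hat d(x,y)$, the infimum of the lengths of paths from $x$ to $y$ in $\hat S$.

Fix $\eta\in(0,1]$, with $\eta=1$ when $q\ge2$. The inputs have the form

$$\epsilon_n=C\sqrt{\frac{\log n}{n}},\qquad \theta_0=\frac{\eta}{C_0},\qquad \theta_1=\frac{\theta_0^7}{C_0^q},\qquad \ell=\frac{\eta^C\sqrt{R\tau}}{C}.$$

Their constants, and $c_1$, are fixed in the Appendix. None depends on $\sigma$.

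## 3 Error Analysis

### 3.1 Local Error

Under Gaussian noise, estimating frequency $\omega$ of $\mu$ multiplies the required sample size by about $e^{\sigma^2|\omega|^2}$. The main step is to show that, on a hypersurface, frequencies up to just above $2\pi/\tau$ suffice to force mass into a very thin slab.

**Proposition 1.** *Take $\tau=1$. Let $0<\theta\le\eta$, $B=C_0^q\theta^{-7}$ and $1\le\ell\le\sqrt R/(CB^3)$. Put*

$$K=2\pi+\eta/2\quad(q=1),\qquad K=C_0q\,\theta^{-2/q}\quad(q\ge2).$$

*For $\mu\in\mathcal P$ and $x\in M$, let $(u,z)$ be tangent and normal coordinates centered at $x$. There is a smooth function $g$ such that*

*(a) its Fourier transform is supported in $\{|\omega_u|\le C_0/\ell,\ |\omega_z|\le K\}$;*

*(b) $|g|+|\nabla g|\le BW$, where $W(u,z)=(1+|u|/\ell)^{-2d}(1+|z|)^{-2q}$;*

*(c) $g\le\mathbf 1_{E(x,T_xM,\theta)}$;*

*(d) $\int g\,d\mu\ge4c_1b\ell^d$, where $c_1>0$ depends only on $d$ and $b/a$.*

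Write $S^\delta$ for the closed $\delta$-neighborhood of a set $S$.

**Theorem 1.** *Let $\kappa=2\pi+\eta$ if $q=1$, and $\kappa=C_0q$ if $q\ge2$. Suppose that $\mu\in\mathcal P$, $\sigma\ge0$, $R\ge C\eta^{-C}\tau$ and*

$$\lambda\ge C\left(\frac{1+\rho}{\eta}\right)^{C}e^{\kappa^2\rho^2}\log n.\tag{1}$$

*Then, with probability at least $1-1/n$,*

$$M\subset\hat S\subset M^{\delta},\qquad \delta=\eta\tau/100.$$

### 3.2 Global Error

These inclusions exclude short circuits and retain every true geodesic.

**Theorem 2.** *On the event of Theorem 1, for all $x,y\in M$,*

$$\left(1-\frac{\eta\tau}{100R}\right)d_M(x,y)\le\hat d(x,y)\le d_M(x,y).$$

### 3.3 Lower Bound

Let $\gamma_q$ be the largest possible product of the shortest nonzero vector lengths of a lattice in $\mathbb R^q$ and of its dual (Bergé and Martinet, 1989). Thus $\gamma_1=1$ and $\gamma_q\ge1$. By the Conway–Thompson theorem, $\gamma_q\ge(1-o(1))q/(2\pi e)$ as $q\to\infty$ (Milnor and Husemoller, 1973, Chapter II).

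The lower bound needs manifolds with many folds. Since $\operatorname{vol}(M)\le1/a$, we assume

$$aR^d\le C^{-1}\rho^{-C}.\tag{2}$$

At the threshold, $\rho$ is of order $\sqrt{\log\lambda}$. The class then only needs to admit volumes of size $R^d$ times a power of $\log\lambda$.

**Theorem 3.** *Suppose that $b>a$, $\rho\ge1$, (2) holds and*

$$\lambda\le C^{-1}\rho^{-C}\exp\left(4\pi^2\gamma_q^2\rho^2\right).\tag{3}$$

*There are $\mu_0,\mu_1\in\mathcal P$, with connected supports $M_0,M_1$, and points $x,y\in M_0\cap M_1$ such that*

$$d_{M_1}(x,y)>4\rho^2d_{M_0}(x,y)>0,$$

*while the two laws of the sample are within $1/10$ in total variation. Hence, under one of the two laws, any estimator of $d_M(x,y)$ is wrong by a factor exceeding $2\rho$ with probability at least $0.45$. This holds even when $\sigma$ is known.*

For fixed $d$ and $b/a$, the exponents in (1) and (3) are both of order $q^2\rho^2$. For hypersurfaces they match. Indeed, if $\rho\ge1$ and $R\ge C\rho^C\tau$, we can take $\eta=\rho^{-2}$. The critical value of $\lambda$ then lies between $C^{-1}\rho^{-C}e^{4\pi^2\rho^2}$ and $C\rho^Ce^{4\pi^2\rho^2}\log n$. Taking instead a small fixed $\eta$ gives the following transition.

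**Corollary 1.** *Fix $D=d+1$ and $b/a>1$. Let the other parameters vary with $n$ so that $\rho\to\infty$, $R/\tau\to\infty$ and (2) holds.*

1. *If $\liminf\rho^{-2}\log(\lambda/\log n)>4\pi^2$, the largest relative error of Algorithm 1 tends to zero in probability, uniformly over $\mathcal P$.*
2. *If $\limsup\rho^{-2}\log\lambda<4\pi^2$, no estimator is within a fixed factor of $d_M$ with probability tending to one uniformly over $\mathcal P$.*

## 4 Application to Clustering and Homology

One clustering example of Li and Dunson consists of two noisy concentric ellipses, with each connected component forming a cluster. For such problems the limit persists even if one asks only for the number of clusters.

**Theorem 4.**

1. *On the event of Theorem 1, the homology $H_*(M)$ is isomorphic to the image of $H_*(\hat S)\to H_*(\hat S^\delta)$.*
2. *Suppose that $D=d+1$, $b>a$, $\rho\ge1$, (2) holds and $n\le C^{-1}e^{4\pi^2\rho^2}$. Then two members of $\mathcal P$ have supports with different numbers of components, and sample laws within $1/10$ in total variation.*

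We have $a\tau^d\le\lambda/n\le aR^d$. When the volume is subexponential, the threshold can therefore be stated in terms of $n$ alone.

**Corollary 2.** *In the setting of Corollary 1, suppose also that $\log\{1/(a\tau^d)\}=o(\rho^2)$. The sample sizes needed to recover geodesic distances, homology, and the number of components are all*

$$\exp\left\{(4\pi^2+o(1))\,\sigma^2/\tau^2\right\}.$$

## 5 Discussion

Folds can be resolved well after their observations have become mixed. What is recovered in this regime is the manifold and its metric. When $\sigma\gg\tau$, one generally cannot tell which fold produced a particular $y_i$, even if $M$ is known, so the latent distances $d_M(x_i,x_j)$ cannot be matched to individual observations.

Several questions remain open. In codimension two and above, we have determined the order of the exponent but not its constant. Our lower bounds use many folds and a slightly nonuniform density, and smaller samples may suffice without those features. Algorithm 1 is stated over a continuum of slabs and measures, and we have not analyzed its discretization or running time.

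## References

Aamari, E., Berenfeld, C. and Levrard, C. (2023). Optimal reach estimation and metric learning. *Ann. Statist.* 51.

Aamari, E., Kim, J., Chazal, F., Michel, B., Rinaldo, A. and Wasserman, L. (2019). Estimating the reach of a manifold. *Electron. J. Stat.* 13.

Arias-Castro, E. and Chau, P. A. (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

Arias-Castro, E., Chen, G. and Lerman, G. (2011). Spectral clustering based on local linear approximations. *Electron. J. Stat.* 5.

Balasubramanian, M. and Schwartz, E. L. (2002). The Isomap algorithm and topological stability. *Science* 295.

Bergé, A.-M. and Martinet, J. (1989). Sur un problème de dualité lié aux sphères en géométrie des nombres. *J. Number Theory* 32.

Bernstein, M., de Silva, V., Langford, J. C. and Tenenbaum, J. B. (2000). Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University.

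Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Chen, J., Li, R. and Yao, Z. (2026). Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171.

Chen, S. and Moitra, A. (2021). Algorithmic foundations for the diffraction limit. *STOC*.

de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Donoho, D. L. (1992). Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23.

Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.

Fefferman, C., Ivanov, S., Lassas, M. and Narayanan, H. (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40.

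Li, D. and Dunson, D. B. (2019). Geodesic distance estimation with spherelets. arXiv:1907.00296.

Li, R. and Yao, Z. (2026). Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.

Milnor, J. and Husemoller, D. (1973). *Symmetric Bilinear Forms*. Springer.

Moitra, A. (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*.

Montgomery, H. L. and Vaughan, R. C. (1974). Hilbert's inequality. *J. London Math. Soc.* (2) 8.

Niyogi, P., Smale, S. and Weinberger, S. (2011). A topological view of unsupervised learning from noisy data. *SIAM J. Comput.* 40.

Qiao, M., Guruganesh, G., Rawat, A. S., Dubey, A. and Zaheer, M. (2022). A Fourier approach to mixture learning. *NeurIPS*.

Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. *FOCS*.

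Tenenbaum, J. B., de Silva, V. and Langford, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. *Science* 290.

## 6 Appendix

We rescale so that $\tau=1$. Then $\sigma=\rho$ and $R\ge1$. The *spectrum* of a function is the support of its Fourier transform.

### 6.1 Geometric preliminaries

We use the following standard consequences of bounded curvature and positive reach; see Federer (1959, Theorems 4.8 and 4.18). Let $\Pi_x$ be the orthogonal projection onto $T_xM$.

**(G1)** Along a unit speed curve in $M$, $\Pi_x$ changes at rate at most $1/R$. Consequently $M$ contains the graph of a map $h$ over the ball of radius $R/4$ in $T_xM$, with $|h(u)|\le|u|^2/R$ and $\|Dh(u)\|\le2|u|/R$. We call this graph the sheet through $x$.

**(G2)** For $x,y\in M$, $\operatorname{dist}(y-x,T_xM)\le|y-x|^2$. In particular, if $y-x\ne0$ is orthogonal to a $d$-plane that makes angle $\alpha$ with $T_xM$, then $|y-x|\ge\cos\alpha$.

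**(G3)** On $M^{1/4}$, the nearest point projection $\pi$ is smooth. Its differential is $(I-S_y)^{-1}\Pi_{\pi(y)}$, where the shape operator satisfies $\|S_y\|\le\operatorname{dist}(y,M)/R$.

**(G4)** Every ball of radius $r\le1/8$ has $\mu$-mass at most $C_0br^d$.

Covering by balls of radius $1/8$ gives, for $\ell\ge1$, $r\ge1/2$ and any orthogonal splitting $\mathbb R^D=\mathbb R^d\times\mathbb R^q$,

$$\mu\{|u-u_0|\le\ell,\ |z-z_0|\le r\}\le(C_0r)^qb\ell^d.\tag{4}$$

For $H\ge1$, put $U_H=\{|u|\le H\ell,\ |z|\le H\}$. Summing (4) over dyadic ranges of $|u|/\ell$ and $|z|$ yields

$$\sup_y\int W(x+y)\,d\mu(x)\le C_0^qb\ell^d,\qquad \int_{U_H^c}W\,d\mu\le\frac{C_0^qb\ell^d}{H}.\tag{5}$$

### 6.2 Proof of Proposition 1

Take $x=0$. Set $H=CB$ and $\zeta=CH^{3/2}\ell/\sqrt R$, with large constants. By then enlarging the constant in the hypothesis $1\le\ell\le\sqrt R/(CB^3)$, we may assume that $H\ell\le\sqrt R$. We may also assume that $B\zeta$ and $H/(\eta R)$ are below any prescribed constant.

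**Step 1: nearby folds of a hypersurface are almost parallel.** Let $q=1$, and let $h$ describe the sheet through $0$. Take $y=(u,z)\in M$ with $|u|\le H\ell$ and $|z|\le2H$. We claim that the angle $\alpha$ between $T_yM$ and $T_0M$ satisfies

$$\sin\alpha\le C\sqrt{H/R}.\tag{6}$$

If $y$ is on the sheet through $0$, this follows from (G1). Otherwise suppose, by symmetry, that $z>h(u)$. Follow the unit speed geodesic $(u(t),z(t))$ from $y$ with $z'(0)=-\sin\alpha$, up to time $t_0=\sqrt{RH}$. Throughout, $|u(t)|\le2\sqrt{RH}<R/4$.

The set of times at which $z(t)=h(u(t))$ is closed. It is also open, since the sheet is open in $M$. It omits $t=0$, so it is empty. Therefore

$$-4H\le h(u(t_0))<z(t_0)\le2H-t_0\sin\alpha+H/2,$$

which proves (6).

Let $Z=\{z\in[-2H,2H]:(0,z)\in M\}$. By (6) and (G2), the points of $Z$ are at least $1-\eta/100$ apart. By (6) and (G1), the sheet through any $(u,z)\in M\cap U_H$ continues, with slope at most $C\sqrt{H/R}$, to the axis $u=0$. Hence

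$$\operatorname{dist}(z,Z)\le\zeta\qquad\text{for all }(u,z)\in M\cap U_H.\tag{7}$$

**Step 2: the normal profile for $q=1$.** The inequality of Montgomery and Vaughan (1974) states that, for finitely many real numbers $z_j$ at mutual distance at least $\Delta$,

$$\int_{-T}^T\Big|\sum_jv_je^{iz_j\omega}\Big|^2d\omega\ge\left(2T-\frac{2\pi}{\Delta}\right)\sum_j|v_j|^2.$$

Apply it to $Z$ with $T=\pi+\eta/8$. The factor on the right is at least $\eta/6$. Thus, in $L^2[-T,T]$, the constant function $1$ has distance at least $\sqrt{\eta/6}$ from the span of the other exponentials. By duality there is $m\in L^2[-T,T]$, with $\|m\|_2\le\sqrt{6/\eta}$, for which

$$F_0(z)=\operatorname{Re}\int_{-T}^Tm(\omega)e^{iz\omega}\,d\omega$$

equals $1$ at $0$ and vanishes on $Z\setminus\{0\}$. Moreover, $|F_0|+|F_0'|\le C_0\eta^{-1/2}$.

Fix a real Schwartz function $\psi$ with spectrum in $[-1,1]$ and $\psi(0)=1$. Put $F(z)=F_0(z)\psi(\eta z/8)$. Then $F^2$ has spectrum in $[-K,K]$, and

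$$F^2+|(F^2)'|\le C_0\eta^{-5}(1+|z|)^{-4}.$$

Since $\theta\le\eta$, we also have $F^2\le C_0$ on $[-\theta,\theta]$.

**Step 3: the normal profile for $q\ge2$.** The uniform law on the unit ball of $\mathbb R^q$ has characteristic function

$$j(z)=\Gamma(q/2+1)(2/|z|)^{q/2}J_{q/2}(|z|).$$

Since $|J_{q/2}|\le1$, we have $|j(z)|\le\min\{1,(2q/|z|)^{q/2}\}$. Also $|\nabla j|\le1$. Write $K=40qT$, where $T=C_0\theta^{-2/q}\ge1$, and put $F(z)=j(Kz/10)^5$. Then $F(0)=1$, the spectrum of $F^2$ lies in the ball of radius $K$, and

$$F^2\le\min\{1,(2T|z|)^{-5q}\},\qquad|\nabla F^2|\le K\min\{1,(2T|z|)^{-9q/2}\}.\tag{8}$$

**Step 4: the function $g$.** Choose a real Schwartz function $\Psi$ on $\mathbb R^d$, with compact spectrum and $|\Psi|\le1$, such that

$$c_2:=\frac ab\int_{|u|\le1}\Psi^2-2\int|u|^2\Psi^2>0.$$

A sufficiently concentrated dilation of any nonzero function of this kind will do. Set

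$$g(u,z)=\Psi(u/\ell)^2F(z)^2\left(1-\frac{|u|^2}{\ell^2}-\frac{|z|^2}{\theta^2}\right).$$

Multiplication by a polynomial does not enlarge the spectrum, so (a) holds. Steps 2 and 3 give (b). Also $g\le0$ outside the slab and $g\le C_0$ inside it.

We split $\int g\,d\mu$ into three parts.

- *Outside $U_H$.* By (5), the integral of $|g|$ is at most $C_0^qBb\ell^d/H$. This is at most $c_2b\ell^d/4$ by the choice of $H$.
- *Inside $U_H$, with $|z|\ge1/2$.* For $q=1$, (7) places each point of $M$ within $\zeta$ of a zero of $g$. The integral of $|g|$ is therefore at most $CB\zeta b\ell^d$. For $q\ge2$, (4) and (8), summed dyadically, bound it by $\theta^{-2}(C_0/T)^qb\ell^d$. In both cases our choices make this at most $c_2b\ell^d/4$.
- *Inside $U_H$, with $|z|<1/2$.* By (G2), this part of $M$ is exactly the graph of $h$ over $|u|\le H\ell$, on which $|h|\le\zeta$. The density of $\mu$ with respect to $du$ lies in $[a,2b]$. Replacing $g(u,h(u))$ by $g(u,0)$ shows that the integral is at least $(c_2-CB\zeta)b\ell^d\ge3c_2b\ell^d/4$.

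Thus $\int g\,d\mu\ge c_2b\ell^d/4$. Dividing $g$ by $C_0$ gives (c) and (d). ∎

### 6.3 Local estimation error

Let $P=\mu*N_\sigma$. Boxes are intersections of $2D$ half-spaces, so they form a Vapnik–Chervonenkis class. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) give an event $\Omega$, of probability at least $1-1/n$, on which

$$\sup_A\left|\sqrt{P_n(A)}-\sqrt{P(A)}\right|\le\epsilon_n=C\sqrt{\log n/n}.$$

For $0\le s\le\sigma$, put $\nu_s=\mu*N_{\sqrt{\sigma^2-s^2}}$. On $\Omega$ we have $\nu_s\in\mathcal C_s$.

**Lemma 1.** *Suppose that $g$ satisfies (a) and (b), $K+C_0/\ell\le\kappa$, and $\epsilon_n^2\le b\ell^d$. On $\Omega$, for all $s\le\sigma$ and $\nu\in\mathcal C_s$,*

$$\left|\int g\,d(\nu-\nu_s)\right|\le CB(1+\sigma)^{2D}e^{\kappa^2\sigma^2/2}\,\epsilon_n\sqrt{b\ell^d}.$$

*Proof.* Let $Q=\nu*N_s$. Obtain $\tilde g$ by multiplying the Fourier transform of $g$ by $e^{s^2|\omega|^2/2}$. Then $\tilde g*N_s=g$, so

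$$\int g\,d(\nu-\nu_s)=\int\tilde g\,d(Q-P).$$

Now use the coordinates $(u',z)=(u/\ell,z)$. Every box $A$ with sides at most $1$ in these coordinates has $P(A)\le Cb\ell^d$, by (4). Since $|\sqrt{Q(A)}-\sqrt{P(A)}|\le2\epsilon_n$,

$$|Q(A)-P(A)|\le C\epsilon_n\sqrt{b\ell^d}.$$

A smooth function $k$ supported in a unit cube $A_0$ can be written as

$$k(y)=\int_{A_0}\partial_1\cdots\partial_Dk(t)\,\mathbf 1\{y\in A_0,\ y_i\ge t_i\text{ for all }i\}\,dt.$$

Applying this through a periodic partition of unity gives

$$\left|\int\tilde g\,d(Q-P)\right|\le C\epsilon_n\sqrt{b\ell^d}\sum_{\alpha\in\{0,1\}^D}\|\partial^\alpha\tilde g\|_1.$$

On the bounded spectrum of $g$, the multiplier and its derivatives up to order $D$ are at most $C(1+\sigma)^{2D}e^{\kappa^2\sigma^2/2}$. Put $w=(1+|u'|)^d(1+|z|)^q$. Then $1/w\in L^2$, and $\|wg\|_2\le CB$ by (b). The Cauchy–Schwarz inequality, Plancherel's theorem and the product rule give

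$$\|\partial^\alpha\tilde g\|_1\le C\|w\,\partial^\alpha\tilde g\|_2\le CB(1+\sigma)^{2D}e^{\kappa^2\sigma^2/2}.\qquad∎$$

The next lemma shows that a slab cannot collect much mass from folds that only cross it.

**Lemma 2.** *For each $c>0$ there is $\beta=\beta(c,d)$ with the following property. Let $E=\{|u|\le w,\ |z|\le\theta\}$ have center $x$ and any orientation. If $w\ge1$, $\beta\theta\le1/4$, $\beta w^2\le\theta R$ and $\mu(E)\ge cbw^d$, then $\operatorname{dist}(x,M)\le\beta\theta$.*

*Proof.* Take $x=0$, and let $N=\{|u|\le2w:\operatorname{dist}((u,0),M)\le2\theta\}$. If $(u_1,z_1)\in M\cap E$ and $|u-u_1|\le\theta$, then $(u,0)$ is within $2\theta$ of $(u_1,z_1)$. Fubini's theorem and (G4) therefore give $\mu(E)\le C_db\operatorname{vol}(N)$. By polar coordinates, some ray $\{te:0\le t\le2w\}$ meets $N$ in a set of length at least $c'w$, where $c'=c'(c,d)>0$.

Suppose that $\operatorname{dist}(0,M)>\beta\theta$. Let $I$ be a component of $\{t\in[0,2w]:\operatorname{dist}(te,M)\le\beta\theta\}$, and put $v(t)=te-\pi(te)$ on $I$. At the left endpoint $t_0$ of $I$, we have $|v(t_0)|=\beta\theta$.

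By (G1) and (G3), $|v'(t)-v'(t_0)|$ is at most an absolute constant times $w/R$. For large $\beta$, it follows that $v$ is within $\theta$ of the affine function $v_0(t)=v(t_0)+(t-t_0)v'(t_0)$ on $I$.

Whenever $te\in N$ with $t\in I$, we have $|v_0(t)|\le3\theta$. If such a $t$ exists, then $|v_0'|\ge(\beta-3)\theta/|I|$. The set of all such $t$ thus has length at most $6|I|/(\beta-3)$. Summing over components gives $c'w\le12w/(\beta-3)$, which is false for large $\beta$. ∎

**Proof of Theorem 1.** Take $\beta\ge1$ from Lemma 2 with $c=2^{-d-1}c_1$. Set $\theta_0=\eta/(200\beta)$ and $\theta_1=\theta_0^7/C_0^q$, with $C_0$ large. Let $B_0\le B_1$ be the values of $B$ for $\theta_0$ and $\theta_1$, and set $\ell=\sqrt R/(CB_1^3)$.

The hypothesis on $R$ gives $\ell\ge2C_0/\eta$. For $q\ge2$, the quantity $\theta_1^{-2/q}$ is bounded in terms of $d$ and $b/a$. In every codimension, then, $K+C_0/\ell\le\kappa$ for both thicknesses. Since $B_1\le C\eta^{-C}$, condition (1) gives $\epsilon_n^2\le b\ell^d$ and makes the bound of Lemma 1 at most $c_1b\ell^d$. We work on $\Omega$.

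*The noise level.* Take $x\in M$ and apply Proposition 1 with $\theta_1$. Every $\nu\in\mathcal C_\sigma$ gives the tangent slab mass at least $\int g\,d\nu\ge3c_1b\ell^d$. Hence $\hat\sigma\le\sigma$.

Conversely, suppose that a slab $E$ of relative thickness $\theta_1$ is certified at $s<\sigma$. Then $\nu_s(E)\ge c_1b\ell^d$. Put $r=\min\{\sqrt{\sigma^2-s^2},1/8\}$. Partition $\mathbb R^D$ into cubes of diameter $r$, apply (G4) to each, and sum the maxima of the Gaussian density over the cubes. This bounds the density of $\mu*N_r$, and hence that of $\nu_s$, by

$$C_0br^{d-D}(C_0\sqrt D)^D\le b(C_0\sqrt q/r)^q,$$

where we used $D\le(d+1)q$. The volume of $E$ is at most $\ell^d(C_0\theta_1/\sqrt q)^q$. Thus $c_1\le(C_0\theta_1/r)^q$, so $r\le C_0\theta_1<1/8$. Passing to the infimum over $s$,

$$t:=\sqrt{\sigma^2-\hat\sigma^2}\le C_0\theta_1.\tag{9}$$

The constant in (9) does not depend on the one used to define $\theta_1$.

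*Every point of $M$ is retained.* Take $x\in M$ and apply Proposition 1 with $\theta_0$. By (b), (5), (9) and the choice of $\theta_1$,

$$\left|\int g\,d(\nu_{\hat\sigma}-\mu)\right|\le t\sqrt D\,B_0C_0^qb\ell^d\le c_1b\ell^d.$$

By Lemma 1, every $\nu\in\mathcal C_{\hat\sigma}$ gives the tangent slab mass at least $2c_1b\ell^d$. Hence $x\in\hat S$.

*Every retained point is close to $M$.* Let $E$ be a slab with center $x$ and relative thickness $\theta_0$ that is certified at $\hat\sigma$. Let $E^+$ be its dilation by $2$ about $x$. By (4) and Markov's inequality,

$$c_1b\ell^d\le\nu_{\hat\sigma}(E)=\mathbb E\,\mu(E-t\xi)\le\mu(E^+)+C_0^qb\ell^d\,t\sqrt D/\theta_0.$$

The last term is at most $c_1b\ell^d/2$, by (9). Our choice of $\ell$ allows Lemma 2 to be applied to $E^+$. It gives $\operatorname{dist}(x,M)\le2\beta\theta_0=\eta/100$. ∎

### 6.4 Global estimation error

**Proof of Theorem 2.** The inclusion $M\subset\hat S$ gives $\hat d\le d_M$. Any path in $\hat S\subset M^\delta$ between points of $M$ projects to a path in $M$ with the same endpoints. By (G3), projection multiplies its length by at most $(1-\delta/R)^{-1}$. ∎

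**Proof of Theorem 4(1).** We have $M\subset\hat S\subset M^\delta\subset\hat S^\delta\subset M^{2\delta}$, and both neighborhoods of $M$ deformation retract onto $M$. Hence $H_*(\hat S)\to H_*(M^\delta)$ is surjective, and $H_*(M^\delta)\to H_*(\hat S^\delta)$ is injective. The image of their composition is isomorphic to $H_*(M)$. ∎

### 6.5 Lower bounds

We slide the middle of a lattice of folds by one whole period, with a displacement that varies slowly from fold to fold. Reweighting by a Jacobian then makes the change exponentially hard to detect.

Recall that $\sigma\ge1$. Take a lattice $\Lambda\subset\mathbb R^q$ attaining $\gamma_q$, scaled so that a shortest nonzero vector $v$ has length $1+\sigma^{-2}$. The shortest nonzero vectors of $2\pi\Lambda^*$ have length $\omega_0=2\pi\gamma_q/(1+\sigma^{-2})\ge\pi$, and

$$\omega_0^2\sigma^2\ge4\pi^2\gamma_q^2(\sigma^2-2).\tag{10}$$

For a large constant $L_0$, put $L=L_0\sigma^2$ and $H=L_0L\sigma$. For $t\in[0,1]$, define

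$$G(z)=e^{-z\cdot z/(2L^2)},\qquad\Phi_t(z)=z-tG(z)v.$$

Since $\|D\Phi_t-I\|\le2/L$, the map $\Phi_t$ is a diffeomorphism. For $p\in\Lambda$, put

$$z_p(t)=\Phi_t^{-1}(p),\qquad w_p(t)=1/\det D\Phi_t(z_p(t)).$$

Then $|z_p(t)-p|\le2$ and $w_p(t)=1+O(1/L)$. The first two derivatives of $z_p$ are uniformly bounded, and for each $t$ the points $z_p(t)$ are at least $1+\sigma^{-2}/2$ apart. Also

$$z_0(0)=z_{-v}(1)=0.\tag{11}$$

Let $\mathcal I$ be a finite set with $\Lambda\cap\{|p|\le H\}\subset\mathcal I\subset\Lambda\cap\{|p|\le2H\}$. With $\varphi_\sigma$ the $N(0,\sigma^2I_q)$ density, set

$$m_t(y)=\sum_{p\in\mathcal I}w_p(t)\varphi_\sigma(y-z_p(t)).$$

**Lemma 3.** *For all $t\in[0,1]$, $\int(\sqrt{m_t}-\sqrt{m_0})^2\le CH^qe^{-\omega_0^2\sigma^2}$.*

*Proof.* Let $\bar m_t$ be the same sum over all of $\Lambda$. Poisson summation and a change of variables give

$$\bar m_t(y)=\frac1{\det\Lambda}\sum_{k\in2\pi\Lambda^*}\int\varphi_\sigma(y-z)e^{ik\cdot\Phi_t(z)}\,dz.$$

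For $k=0$ the integral is $1$. For $k\ne0$, shift the contour by $i\sigma^2\omega_0k/|k|$. This is allowed because the integrand is entire, with Gaussian decay on the shifted contours.

On $|\operatorname{Im}z|\le L$ we have $|\nabla G|\le C/L$, and $G$ is real on $\mathbb R^q$. On the new contour, therefore, $|v|\,|\operatorname{Im}G|\le C\omega_0/L_0\le1$. The integral has modulus at most

$$\exp\left\{\sigma^2\omega_0^2/2-(\sigma^2\omega_0-1)|k|\right\}.$$

Since $|k|\ge\omega_0$ and $\sigma^2\omega_0-1\ge1$, summing over $k\ne0$ gives

$$|\bar m_t(y)-1/\det\Lambda|\le Ce^{-\omega_0^2\sigma^2/2}.$$

On $|y|\le H/2$, we have $|\bar m_t-m_t|\le Ce^{-H^2/(C\sigma^2)}$ and $m_0\ge1/C$. The inequality $(\sqrt{m_t}-\sqrt{m_0})^2\le(m_t-m_0)^2/m_0$ then gives the required bound on this region.

On $|y|>H/2$, use $(\sqrt{\sum a_p}-\sqrt{\sum b_p})^2\le\sum(\sqrt{a_p}-\sqrt{b_p})^2$. Each term with $|p|\le H/4$ contributes at most $Ce^{-H^2/(C\sigma^2)}$, by the Gaussian tail bound. Each remaining term contributes at most

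$$C\left\{|w_p(t)-1|^2+|z_p(t)-p|^2\right\}\le Ce^{-H^2/(CL^2)}=Ce^{-L_0^2\sigma^2/C}.$$

The constants in these exponents do not depend on $L_0$. There are at most $CH^q$ terms, so a large $L_0$ completes the proof. ∎

**Proof of Theorem 3.**

*Step 1: a closed curve containing the folds.* Choose $\mathcal I$ of even size $J$. Fix a unit vector $e\in\mathbb R^q$, and list $\mathcal I=\{p_1,\dots,p_J\}$ so that $p_j\cdot e$ is nondecreasing. In $\mathbb R\times\mathbb R^q$, consider the strands

$$r\longmapsto\big(r,\ \alpha_1(r)p_j+\alpha_2(r)je\big),\qquad j=1,\dots,J.$$

Put $\ell_0=L_0\sigma\sqrt R$ and $S=CR$. On a central interval of length at least $100\sigma^2\ell_0$, take $(\alpha_1,\alpha_2)=(1,0)$. Moving outward in either direction, first raise $\alpha_2$ smoothly to $S$, and then lower $\alpha_1$ smoothly to $0$. Spread each change over a length $C\sigma(JS+H)$, so that slopes are at most $1/(2\sigma)$ and curvatures are at most $1/(4R)$.

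By the ordering, the squared vertical distance between strands $j\ne k$ is at least $\alpha_1^2|p_j-p_k|^2+\alpha_2^2$. The vertical distance is thus at least $1+\sigma^{-2}$.

At both ends the strands are coplanar parallel lines with spacing $S$. At one end, join the pairs $(1,2),(3,4),\dots,(J-1,J)$ by copies of a fixed smooth U-turn, scaled by $S$. At the other, join $(2,3),\dots,(J-2,J-1)$ likewise, and join $(J,1)$ by an arc passing outside these turns at distance at least $S/2$. The result is one embedded closed curve $\Gamma$ with curvature at most $1/(4R)$. Translate it so that its smallest first coordinate is $4R$.

*Step 2: the two manifolds.* If $d=1$, let $M_0=\Gamma$. Otherwise let

$$M_0=\{(u,z)\in\mathbb R^d\times\mathbb R^q:(|u|,z)\in\Gamma\}.$$

This is a connected closed manifold whose geodesics have curvature at most $1/(4R)$. Over the central interval it consists of the flat sheets $z=p$, for $p\in\mathcal I$. With the shortest allowed central interval, its volume is at most $CR^d\sigma^C$. By (2), we can lengthen that interval until the volume equals $(ab)^{-1/2}$. Let $\mu_0$ be the uniform distribution on $M_0$.

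Let $u_0$ lie over the midpoint of the central interval. Put $\chi(u)=\chi_0((u-u_0)/\ell_0)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, supported in the open unit ball, with $\chi_0(0)=1$. Obtain $M_1$ by replacing each flat sheet $z=p$ with the graph $z=z_p(\chi(u))$. For large $L_0$, these graphs have slope at most $C/\ell_0\le1/(2\sigma)$ and curvature at most $C/\ell_0^2\le1/(4R)$.

In both manifolds, different strands are at distance at least

$$\frac{1+\sigma^{-2}/2}{\sqrt{1+\sigma^{-2}/4}}\ge1.$$

Two points at distance less than $1$ therefore lie on the same local sheet, and are joined by a geodesic of length at most $2$. That geodesic has curvature at most $1/4$, so its chord is not normal to the manifold. By the criterion in Section 2, both manifolds have reach at least $1/2$.

Let $\tilde\mu_1$ agree with $\mu_0$ for $|u-u_0|>\ell_0$, and have mass element $\sqrt{ab}\,w_p(\chi(u))\,du$ on the modified sheet $p$. Let $\mu_1$ be its normalization. Its density is $\sqrt{ab}\{1+O(1/L_0)\}$, which lies in $[a,b]$ because $b>a$. Thus $\mu_0,\mu_1\in\mathcal P$.

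*Step 3: the distances.* Take $x=(u_0,0)$ and $y=(u_1,0)$, with $|u_1-u_0|=\ell_0$. In $M_0$ both points lie on sheet $0$, so $d_{M_0}(x,y)=\ell_0$. In $M_1$ the point $y$ is still on sheet $0$, but (11) places $x$ on sheet $-v$. Every path between them must leave the central region, so $d_{M_1}(x,y)\ge50\sigma^2\ell_0$.

*Step 4: the samples.* Revealing the coordinate $u$ without noise can only increase the distance between the sample laws. Under $\mu_0$ and $\tilde\mu_1$, the measures of $(u,z+\sigma\xi_z)$ agree for $|u-u_0|>\ell_0$. For the remaining $u$, their densities are $\sqrt{ab}\,m_0$ and $\sqrt{ab}\,m_{\chi(u)}$.

Normalizing $\tilde\mu_1$ at most doubles the Hellinger distance, by the triangle inequality in $L^2$. By Lemma 3 and (10), the squared Hellinger distance between the laws of $n$ observations is at most

$$Cn\sqrt{ab}\,\ell_0^dH^qe^{-\omega_0^2\sigma^2}\le C\sigma^C\lambda\,e^{-4\pi^2\gamma_q^2\sigma^2}.$$

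Under (3) this is at most $1/100$, so the total variation distance is at most $1/10$. No number is within a factor $2\rho$ of both distances in Step 3. The two failure probabilities of any estimator therefore sum to at least $9/10$. ∎

**Proof of Theorem 4(2).** Now $q=1$ and $\Lambda=v\mathbb Z$, with $v=1+\sigma^{-2}$. Take $t=1$, and replace $G$ by the $N(0,L^2)$ distribution function. This function is entire and real on the real line. On $|\operatorname{Im}z|\le L$ it is bounded and satisfies $|G'|\le C/L$. The separation bound and the Poisson summation estimate therefore remain valid.

Let $\mathcal I=\Lambda\cap[-H,H]$ have $J$ elements, and let $\mathcal I'$ omit the largest one. Compare

$$\sum_{p\in\mathcal I}\delta_p\qquad\text{and}\qquad\sum_{p\in\mathcal I'}w_p(1)\delta_{z_p(1)}.$$

The proof of Lemma 3 applies to their Gaussian convolutions with one change in the region $|y|>H/2$. We pair $z_p(1)$ with $p$ when $p<-H/4$, and with $p+v$ when $p>H/4$. Positions and weights in each pair differ by at most $Ce^{-H^2/(CL^2)}$. The unpaired atoms lie in $[-H/4-4,H/4+4]$ and contribute only Gaussian tails. Since $J\ge H/2$, the normalized convolutions have squared Hellinger distance at most $Ce^{-4\pi^2\sigma^2}$.

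Draw $z$ from either normalized measure, draw $\vartheta$ independently and uniformly from the unit sphere $\mathbb S^d$, and take the latent point to be $(r_0+z)\vartheta$. Choose $r_0$ so that $Jr_0^d\operatorname{vol}(\mathbb S^d)=(ab)^{-1/2}$. By (2), $r_0\ge C(R+H)$, so both laws belong to $\mathcal P$. Their supports consist of $J$ and $J-1$ concentric spheres.

If $\vartheta$ is revealed, an observation reduces to $z$ plus $N(0,\sigma^2)$ noise, together with independent noise orthogonal to $\vartheta$. The squared Hellinger distance between the sample laws is therefore at most $Cne^{-4\pi^2\sigma^2}\le1/100$. ∎
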